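# EXACT FORMULATIONS AND ALGORITHMS FOR DIRECTED TWO COMMODITY CAPACITATED NETWORK DESIGN: A DICHOTOMY FOR FIXED DEMANDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two commodities are to be sent through a directed graph in which capacity is bought in batches of $C$ units. Flows may be split freely, and there are no flow costs. We fix the integers $C$ and $d_1\ge d_2$, where $d_1,d_2$ are the demands, and determine the complexity of the design problem for every such choice. Write $d_1=\mu C+r$ with $0\le r<C$. If $r+\mu d_2\le C$, or if $C$ divides both demands, the problem is solvable in polynomial time and has an exact linear programming formulation of polynomial size. In all other cases it is NP-hard, and no exact formulation of polynomial size exists. For example, it is strongly NP-hard to send demands of 3 and 2 units using batches of 2 units. The algorithm rests on a half-integrality theorem for directed two commodity flows. The lower bounds come from networks that force a constant demand to split over arbitrarily many paths.

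**Key words and phrases:** capacitated network design, two commodity, directed graphs, half-integrality, extended formulations

## 1 Introduction

In the network loading problem, capacity is bought in whole batches to carry given demands at least cost. A long-standing approach is to look for small cases whose optimal solutions and convex hulls can be described completely; see Magnanti, Mirchandani and Vachani [9]. Chopra, Gilboa and Sastry [3] treat one commodity. Sastry [12] treats two commodities on undirected graphs, using the cut condition and half-integrality theorem of Hu [7].

Hu's theorem fails on directed graphs, where Itai [8] showed that two commodity flow is as general as linear programming. If all the demand fits in one batch, the design problem is uncapacitated. It is then polynomial for two commodities by Natu and Fang [11], and for any fixed number by Feldman and Ruhl [4]. Directed disjoint shortest paths have also recently been shown to be polynomial for any fixed number of pairs [1, 2]. These results suggest that a fixed number of batches of demand should always be tractable. We show that this is false unless P = NP, and locate the boundary for two commodities.

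The directed two commodity problem **DTC** is defined on a digraph $G=(N,A)$ with $n$ nodes. Commodity $k\in\{1,2\}$ must send $d_k$ units from $s_k$ to $t_k\ne s_k$. Each batch of $C$ units on arc $(i,j)$ costs $w_{ij}\ge0$.

**Problem DTC**

$$\text{Min}\ \sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

$$\begin{aligned}
\sum_j(x^k_{ji}-x^k_{ij})&=\begin{cases}-d_k&i=s_k\\ d_k&i=t_k\\0&\text{otherwise}\end{cases}\\
x^1_{ij}+x^2_{ij}&\le Cy_{ij}\\
x,y&\ge0;\quad y\text{ integer.}
\end{aligned}$$

A vector $y$ for which suitable flows exist is a *feasible design*. An *exact formulation* is a linear system, independent of $w$, whose projection on the variables $y$ is the convex hull of the feasible designs. Its *size* is its number of inequalities.

The positive integers $C$ and $d_1\ge d_2$ are constants. The input consists of the graph, the terminals and the costs. Put
$$D=d_1+d_2,\qquad d_1=\mu C+r,\qquad \mu\text{ integer},\quad 0\le r<C.$$

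**Theorem 1** *Fix $C,d_1,d_2$.*

*(a) If $r+\mu d_2\le C$, or if $C$ divides both demands, then DTC can be solved in $(nD)^{O(D^2)}$ arithmetic operations, and has an exact formulation of size $(nD)^{O(D^2)}$.*

*(b) Otherwise DTC is NP-hard, and for infinitely many $n$ there is an $n$-node instance on which every exact formulation has size $2^{\Omega(n^{1/4})}$. It is strongly NP-hard, except possibly when $C$ divides $d_1$ and $d_2<C$.*

Thus every fixed pair of demands with total at most $2C$ is easy, while $d_1=C+1$, $d_2=C$ is hard for every $C\ge2$. The bound on formulations needs no complexity assumption.

Several ingredients have earlier sources. Bounding the cuts of a node ordering in a minimal solution is the approach of Feldmann and Marx [5] to the uncapacitated problem. Paths that meet their common arcs in opposite orders are central in [4], and the use of shared arcs to impose linear relations on flows goes back to [8]. Here those relations must be produced with constant demands, and every capacity can be raised by paying for it.

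Section 2 describes optimal solutions in case (a). Sections 3 and 4 derive the algorithm and the formulation. Section 5 proves part (b). Section 6 discusses more commodities and undirected graphs, and Section 7 concludes.

## 2 Characterizing Optimal Solutions

Suppose first that $C$ divides both demands. Apart from cycles, each flow $x^k$ is a convex combination of flows sending all $d_k$ units on one path. Hence every $y$ in the linear relaxation dominates a convex combination of feasible designs. The relaxation is therefore exact, and two shortest paths give an optimal solution.

For the rest of this section, and in Sections 3 and 4, assume that $C$ does not divide both demands and that
$$r+\mu d_2\le C. \tag{1}$$
Then $d_2<C$. This is clear if $\mu=0$. If $\mu\ge1$, then (1) gives $d_2\le C$, with equality only when $d_1=d_2=C$.

Given a design $y$, replace each arc $(i,j)$ by $y_{ij}$ parallel copies, called *batches*. A *reservation* assigns a number $v_e\in[0,d_2]$ to each batch, so that commodity 2 can be routed with capacities $v_e$ and commodity 1 with capacities $C-v_e$. A flow without cycles puts at most its value on any batch. So $y$ is feasible exactly when it has a reservation.

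A *$k$-cut* is the set of batches leaving a node set that contains $s_k$ but not $t_k$. By the max-flow min-cut theorem, a vector $v$ with entries in $[0,d_2]$ is a reservation if and only if
$$v(F)\le|F|C-d_1\ \text{ for every 1-cut }F,\qquad v(F)\ge d_2\ \text{ for every 2-cut }F. \tag{2}$$

**Theorem 2** *Under the assumptions above, every feasible design has a half-integral reservation, and hence carries half-integral flows.*

**Proof**
Given a reservation $v$, let $v'_e$ be the median of $\lfloor v_e\rfloor$, $d_2/2$ and $\lceil v_e\rceil$. Then $v'_e$ is half-integral and lies between $\lfloor v_e\rfloor$ and $\lceil v_e\rceil$. If $v'_e<d_2/2$ it equals $\lceil v_e\rceil$, and if $v'_e>d_2/2$ it equals $\lfloor v_e\rfloor$.

Let $F$ be a 2-cut. If two of its batches have $v'_e\ge d_2/2$, then $v'(F)\ge d_2$. Otherwise all but at most one were rounded up, and $v'(F)\ge\lfloor v(F)\rfloor\ge d_2$.

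Let $F$ be a 1-cut with $m$ batches. If $m\le\mu$, then (2) forces $v=0$ on $F$, and nothing changes. Let $m\ge\mu+1$. If two of its batches have $v'_e\le d_2/2$, then by (1)
$$v'(F)\le(m-1)d_2\le(C-r)+(m-1-\mu)C=mC-d_1 .$$
Otherwise all but at most one were rounded down, and $v'(F)\le\lceil v(F)\rceil\le mC-d_1$.

Thus $v'$ satisfies (2). The integrality theorem for one commodity gives the flows. □

A feasible design is *minimal* if no batch can be removed from it. Fix a minimal design, and make the following choices.

- Let $v$ be a half-integral reservation with $\sum_e v_e$ as large as possible. A batch is *wide* if $v_e=d_2$.
- Let $x^1$ be a half-integral flow of commodity 1 within the capacities $C-v$, with no directed cycle in its support.
- Route commodity 2 within the capacities $v$ on simple paths $P_1,\dots,P_{2d_2}$, each carrying $1/2$.

The two flows together consist of $2D$ simple *half paths*. By minimality, every batch lies on at least one of them. For an integer labelling $\ell$ of the nodes, a *level set* is a set of the form $\{i:\ell(i)\le c\}$.

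**Lemma 1** *There is a labelling $\ell_0$ such that at most $d_1$ batches leave each level set, and every batch whose ends have equal labels is wide.*

**Proof**
Form the residual graph of $x^1$. A batch $e=(i,j)$ contributes the arc $(i,j)$ if $x^1_e<C-v_e$, and the arc $(j,i)$ if $x^1_e>0$. Number its strong components so that no residual arc leads to a higher number, and let $\ell_0$ be this numbering.

A batch entering a level set then has $x^1_e=0$. A batch leaving it has $x^1_e=C-v_e\ge1$. The net flow out of any set is at most $d_1$, which proves the first assertion.

Let $e=(i,j)$ have both ends in one component. If $x^1_e=C-v_e$, move half a unit from $e$ to a simple residual path from $i$ to $j$. In either case we have a flow that leaves half a unit of the capacity $C-v_e$ unused. If $e$ were not wide, we could raise $v_e$ by $1/2$, contrary to the choice of $v$. □

**Lemma 2** *There are labellings $\ell_1,\dots,\ell_{2d_2}$ such that at most one wide batch leaves each of their level sets, and the ends of every wide batch with $x^1_e=0$ differ in at least one of them.*

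**Proof**
Let $H_q$ consist of all wide batches together with the batches of $P_q$. Let $e_1,\dots,e_l$ be the batches that lie on every path from $s_2$ to $t_2$ in $H_q$, in their order on $P_q$. Let $U_b$ be the set of nodes reachable from $s_2$ in $H_q-e_b$. Then $e_b$ leaves $U_b$, and no other batch of $H_q$ does.

We have $U_b\subseteq U_{b+1}$. Indeed, a path from $s_2$ that avoided $e_b$ and used $e_{b+1}$ could be continued along $P_q$ to $t_2$, still avoiding $e_b$. Define $\ell_q(i)$ as the number of sets $U_b$ that do not contain $i$. Every level set is empty, is $N$, or is some $U_b$. The ends of each $e_b$ get different labels.

Suppose a wide batch $e$ has $x^1_e=0$, and its ends agree in every $\ell_q$. Then each $P_q$ can be replaced by a simple path in $H_q-e$. This does not increase the flow on any batch that is not wide, and it puts at most $d_2$ units on any wide batch. So $e$ can be removed, a contradiction. □

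**Theorem 3** *Under the assumptions above, the nodes of a minimal design can be ordered so that at most $9D^2$ batches have exactly one end in any initial segment.*

**Proof**
Order the nodes lexicographically by $(\ell_0,\ell_1,\dots,\ell_{2d_2})$. Break ties by the reverse of a topological order of the support of $x^1$. By Lemmas 1 and 2, a batch whose ends agree in all labels carries commodity 1, so it goes from a later node to an earlier one.

Let $U$ be an initial segment with last node $g$, and let the batch $(i,j)$ leave $U$. Its ends differ in some label. Let $\ell_q$ be the first such label. Node $g$ lies between $i$ and $j$ in the order, so
$$\ell_q(i)\le\ell_q(g)\le\ell_q(j),\qquad \ell_q(i)<\ell_q(j).$$
The batch therefore leaves one of the level sets $\{\ell_q<\ell_q(g)\}$ and $\{\ell_q\le\ell_q(g)\}$. For $q=0$ there are at most $2d_1$ such batches. For $q\ge1$ the batch is wide by Lemma 1, so there are at most two for each $q$. Hence at most $2d_1+4d_2\le3D$ batches leave $U$.

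Each half path leaves $U$ at most $3D$ times, and so enters it at most $3D+1$ times. Every batch lies on one of the $2D$ half paths. The number of batches with one end in $U$ is thus at most $3D+2D(3D+1)\le9D^2$. □

## 3 Algorithm

The algorithm installs batches one at a time, and records only the imbalance of the flow placed so far. A *state* is a pair $b=(b^1,b^2)$ of half-integral vectors indexed by $N$, such that $|b^k_i|\le d_k$ for all $i,k$, and $(b^1_i,b^2_i)\ne(0,0)$ for at most $9D^2+5$ nodes. Let $b^*$ be the state given by the right hand sides of the conservation equations of DTC.

For an arc $(i,j)$, choose half-integers $f^1,f^2$ with $0\le f^k\le d_k$ and $f^1+f^2\le C$. Subtract $f^k$ from $b^k_i$ and add it to $b^k_j$, for $k=1,2$. If the result is a state, we call this step a *transition on $(i,j)$* and give it length $w_{ij}$. The states and transitions form a digraph $\mathcal S$ of size $(nD)^{O(D^2)}$.

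**Lemma 3** *For any walk from $0$ to $b^*$ in $\mathcal S$, the numbers of transitions on the arcs of $G$ form a feasible design. Every minimal design arises in this way.*

**Proof**
Add up the flows $f^k$ along the walk. Their net inflows are $b^*$, and each transition places at most $C$ units on its arc. This proves the first assertion.

Given a minimal design, take the half paths and the node order of Section 2. Install the batches with their flows, sorted by the position of their later ends. The half paths are simple, so at most $d_k$ units of commodity $k$ enter or leave any node. Hence $|b^k_i|\le d_k$ at all times.

Let $g$ be the later end of the batch just installed. Nodes after $g$ are untouched. A node before $g$ with a batch still to be installed is joined by that batch to $g$ or a later node. By Theorem 3 there are at most $9D^2$ such nodes. Every other node before $g$ is balanced unless it is a terminal. Counting $g$ and the four terminals, we see that the imbalance is a state. □

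Some optimal design is minimal, since $w\ge0$. Dijkstra's algorithm on $\mathcal S$ therefore solves DTC within the bound of Theorem 1(a).

**Remark 1** *The demands must be fixed.* Take a graph with $\nu$ vertices and $m$ edges, and let $d_1=d_2=m$ and $C=m+1$, so that (1) holds. Give commodity 1 a single route, containing $m$ node-disjoint arcs of cost $\nu+1$. Join $s_2$ to the tail of each. Join the head of the $i$th to both ends of the $i$th edge, and join each vertex to $t_2$ at cost 1. All other arcs cost nothing.

An optimal design has one batch on each expensive arc. Exactly one unit of commodity 2 must then cross each of them and leave the route at once. The vertex arcs bought form a minimum vertex cover.

## 4 An Exact Formulation

We turn the algorithm into a linear program in the usual way for dynamic programs [10]. Let $\lambda_\alpha$ be the flow on transition $\alpha$.

**Reformulation DTC(R)**

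$$\text{Min}\ \sum_{(i,j)\in A}w_{ij}y_{ij}$$

subject to:

$$\begin{aligned}
\sum_{\alpha\text{ into }b}\lambda_\alpha-\sum_{\alpha\text{ out of }b}\lambda_\alpha&=\begin{cases}-1&b=0\\1&b=b^*\\0&\text{otherwise}\end{cases}\\
y_{ij}&\ge\sum_{\alpha\text{ on }(i,j)}\lambda_\alpha\\
\lambda&\ge0 .
\end{aligned}$$

### 4.1 Interpretation of dual variables and constraints

The dual has a potential $\pi(b)$ for each state. It maximizes $\pi(b^*)-\pi(0)$, subject to the condition that no transition on $(i,j)$ raises the potential by more than $w_{ij}$.

Ordinary node potentials, with $\gamma^k_j-\gamma^k_i\le w_{ij}$, give the feasible solution $\pi(b)=C^{-1}\sum_{i,k}\gamma^k_ib^k_i$. These linear solutions yield the usual shortest path bound. The next theorem shows that the gap closes when $\pi$ may be nonlinear on imbalances of bounded support.

### 4.2 Integer Optimal Solutions

**Theorem 4** *Under the assumptions of Section 2, DTC(R) is an exact formulation. If it is feasible, it has an integer optimal solution for every $w\ge0$.*

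**Proof**
A feasible $\lambda$ is a convex combination of paths from $0$ to $b^*$, plus a circulation. By Lemma 3, $y$ dominates a convex combination of feasible designs. Adding batches preserves feasibility, so $y$ lies in their convex hull.

Conversely, a feasible design dominates a minimal one. The walk supplied by Lemma 3 extends it to an integer solution of DTC(R). □

This completes the proof of Theorem 1(a).

## 5 The Remaining Demands

We call one commodity the *carrier* and the other the *rider*. Let their demands be $d^*$ and $d$, and put
$$a=\lfloor d^*/C\rfloor+1,\qquad \sigma=aC-d^*\in[1,C].$$
Thus $\sigma$ is the room that the carrier leaves in $a$ batches.

**Theorem 5** *Fix $C,d^*,d$ such that*
$$\sigma<(a-1)d,\qquad\text{and}\qquad \sigma<C\ \text{ or }\ d<C. \tag{3}$$
*Then DTC is NP-hard, and strongly so if $\sigma<C$. For infinitely many $n$, some $n$-node instance has no exact formulation of size less than $2^{\Omega(n^{1/4})}$.*

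This implies Theorem 1(b). If $r>0$ or $d_2<C$, let commodity 1 be the carrier. Then $\sigma=C-r<\mu d_2=(a-1)d$. Otherwise $d_2$ exceeds $C$ and is not a multiple of it, and we let commodity 2 be the carrier. Then $a\ge2$ and $\sigma<C<d$.

We reduce from vertex cover. Let $\Gamma$ be a graph with $\nu$ vertices, $m\ge1$ edges and no isolated vertices. The network is a chain of blocks, which the two commodities visit in opposite orders. The first part of the chain lets the rider withdraw an amount that exceeds a certain threshold by an exponentially small excess. In the second part, each block has an outlet that can multiply this excess by a constant. The rider can withdraw its whole demand only by using every outlet, and $m$ of the outlets represent the edges of $\Gamma$.

### 5.1 Parameters

Constants in asymptotic notation depend only on $C,d^*,d$. Write
$$\sigma=fd+\tau,\qquad f\ge0\text{ integer},\quad 0<\tau\le d .$$
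Let $\beta=1$ if $\tau<d$, and $\beta=2$ if $\tau=d$. From (3) we get
$$1+f+\beta\le a,\qquad\text{and}\qquad f\ge1\ \text{ if }\sigma=C. \tag{4}$$
Put
$$p=\lfloor d/\tau\rfloor,\qquad \kappa=f+\frac1p,\qquad \theta=d-\frac{\sigma}{\kappa}=\frac{d-p\tau}{1+fp}.$$
For $0<g\le d$, the remainder $d-\lfloor d/g\rfloor g$ is less than $g$ and at most $d-g$, so it is less than $d/2$. In particular, $0\le\theta<\tau$ and $\theta<d/2$.

Let $J\ge1$. Put $\beta_j=\beta$ for $j<J$ and $\beta_j=1$ for $j\ge J$. Put $p_0=1$, and $p_j=p$ for $j>J$. Given positive integers $p_1,\dots,p_J$, define the increasing functions
$$\varphi_j(z)=\begin{cases}\dfrac1{\beta_j}\left(\tau-\dfrac{d-z}{p_j}\right)&0\le j\le J\\[2mm] z+\kappa(z-\theta)&j>J,\end{cases}$$
and let $\zeta_0=d$ and $\zeta_{j+1}=\varphi_j(\zeta_j)$.

**Lemma 4** *In time polynomial in $J$ we can choose $p_1,\dots,p_J\le d(1+fp)$ so that $0<\zeta_j\le d$ for $j\le J+1$, and $\zeta_{J+1}=\theta+\varepsilon$, where $\varepsilon>0$ and $\varepsilon=2^{-\Theta(J)}$ as $J\to\infty$.*

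**Proof**
We work backwards from $\xi_{J+1}=\theta$. For $j=J,\dots,1$ put
$$g_j=\tau-\beta_j\xi_{j+1},\qquad p_j=\lfloor d/g_j\rfloor,\qquad \xi_j=d-p_jg_j .$$
We have $0<g_J\le\tau$. If $0<g_j\le\tau$, then $p_j\ge1$ and $0\le\xi_j<\min\{\tau,d/2\}$. For either value of $\beta$ this gives $\beta\xi_j<\tau$, so the next $g$ also lies in $(0,\tau]$. All $\xi_j$ and $g_j$ are multiples of $1/(1+fp)$, which gives the bound on $p_j$.

By construction $\varphi_j(\xi_j)=\xi_{j+1}$, so $\zeta_{j+1}-\xi_{j+1}=(\zeta_j-\xi_j)/(\beta_jp_j)$ for $1\le j\le J$. Since $\zeta_1=\tau/\beta>\xi_1$, we obtain $\zeta_j>\xi_j\ge0$ and
$$\varepsilon=\frac{\tau/\beta-\xi_1}{\prod_{j=1}^J\beta_jp_j}.$$
Also $\zeta_j\le d$ implies $\zeta_{j+1}\le\tau\le d$ for $j\le J$.

The numerator lies between $1/(2+2fp)$ and $d$, and the factors $\beta_jp_j$ are bounded. It remains to show that a constant fraction of them are at least 2. This is clear if $\beta=2$. If $\beta=1$ and $p_j=1$, then $\xi_j=\xi_{j+1}+d-\tau\ge\xi_{j+1}+1$. All $\xi_j$ lie in $[0,\tau)$, so this cannot happen $\tau$ times in a row. □

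Choose the least $J$ for which
$$\varepsilon(1+\kappa)^m\le\tfrac12. \tag{5}$$
Let $h$ be the least integer with $\theta+\varepsilon(1+\kappa)^h\ge d$, and put $L=J+h$. Since $\theta+\frac12<d$, we have $h>m$. By Lemma 4, $L=O(m)$. Moreover $\zeta_{J+1+i}=\theta+\varepsilon(1+\kappa)^i$, so
$$\zeta_{J+1}<\dots<\zeta_L<d\le\zeta_{L+1}. \tag{6}$$

### 5.2 The network

Arcs of cost zero are called *connectors*, and the others are *priced*. Each priced arc in a block has a tail and a head of its own. To place priced arcs *in series from $g$ to $g'$*, we add connectors from $g$ to the first tail, from each head to the next tail, and from the last head to $g'$. An empty series is a single connector from $g$ to $g'$.

Take nodes $c_j,b_j$ for $0\le j\le L+1$, and nodes $u_j,o_j$ for $0\le j\le L$. Block $j$, for $0\le j\le L$, has three parts.

- The *comb* consists of $p_j$ priced arcs in series from $c_{j+1}$ to $c_j$. There are also connectors from $b_j$ to each of their tails, and from each of their heads to $u_j$.
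- The *trunk* consists of $f$ priced arcs in series from $u_j$ to $b_{j+1}$.
- The *spout* consists of $\beta_j$ priced arcs in series from $b_{j+1}$ to $o_j$.

The terms comb arc, trunk arc and spout arc refer to the priced arcs only. Each trunk arc and spout arc also has a connector from $c_{j+1}$ to its tail, and one from its head to $c_j$. We say that block $j$ *owns* $c_{j+1},b_{j+1},u_j,o_j$ and the ends of its priced arcs.

Add the vertices of $\Gamma$, a node $t$, and a *cover arc* of cost 1 from each vertex to $t$. The nodes $o_j$ are connected as follows.

- For $j<J$, there is a connector from $o_j$ to $u_{j+1}$.
- For $i=1,\dots,m$, there are connectors from $o_{J+i}$ to both ends of the $i$th edge of $\Gamma$.
- For every other $j\ge J$, there is a connector from $o_j$ to $t$.

The nodes $o_J,\dots,o_L$ are the *outlets*. The carrier goes from $c_{L+1}$ to $c_0$, and the rider goes from $u_0$ to $t$. The network has $\Theta(m)$ nodes and arcs.

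In block $j$, give each comb arc *weight* $1/p_j$, and each trunk or spout arc weight 1. For a feasible solution $(x,y)$, let $Y_j$ be the weighted sum of $y$ over the priced arcs of block $j$. Let $\rho_j$ be the same weighted sum of the rider's flow. Costs will be assigned in Section 5.3.

**Lemma 5** *Every feasible solution has $CY_j\ge d^*+\rho_j$. If $\sigma<C$, or if the rider uses a trunk arc of block $j$, then $Y_j\ge a$.*

**Proof**
Let $F_i$ consist of the $i$th comb arc and all trunk and spout arcs of block $j$. Consider the node set made up of

- the nodes owned by blocks $j+1,\dots,L$, the vertices of $\Gamma$, and $t$;
- the nodes $c_{j+1},b_{j+1},u_j$ and the tails of the trunk and spout arcs of block $j$;
- the ends of the comb arcs of block $j$, up to and including the tail of the $i$th.

This set contains $c_{L+1}$ but not $c_0$, and the arcs leaving it are exactly those of $F_i$. Thus $Cy(F_i)$ is at least $d^*$ plus the rider's flow on $F_i$. Averaging over $i$ gives the first assertion.

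Under either condition of the second assertion, each integer $y(F_i)$ exceeds $a-1$. Their average $Y_j$ is then at least $a$. □

Decompose the rider's flow into simple paths and cycles, and disregard the cycles. Each path visits exactly one outlet. Define numbers $z_j$ as follows.

- $z_0=d$.
- For $1\le j\le J$, $z_j$ is the flow on the paths that use no comb arc of block $j$.
- For $J<j\le L+1$, $z_j$ is the flow on the paths through $o_J,\dots,o_{j-1}$.

In particular, $z_{L+1}=d$.

**Lemma 6** *Each trunk arc of block $j$ carries at least $d$ units of the rider if $j\le J$, and at least $d-z_j$ units if $j>J$. If $Y_j\le a$, then $z_{j+1}\le\varphi_j(z_j)$.*

**Proof**
Let $Z_j$ consist of $c_{j+1},b_{j+1},o_j$, the ends of the spout arcs of block $j$, and the nodes owned by blocks $j+1,\dots,L$. The only arc entering $Z_j$ is the connector into $b_{j+1}$.

Consider a path whose outlet has index at least $j$. When $j\le J$, every path qualifies. The path enters $Z_j$ at $b_{j+1}$, and has not visited $c_{j+1}$ before that. Tracing it backwards, we see that it has come from $u_j$ along the whole trunk. This proves the first assertion.

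If $j>J$, the path can enter $u_j$ only after a comb arc of block $j$. The flow through outlet $o_j$ is $z_{j+1}-z_j$, and it uses the spout arc. Hence
$$\rho_j\ge\kappa(d-z_j)+z_{j+1}-z_j\qquad(j>J). \tag{7}$$

Now let $1\le j\le J$, and suppose the path uses no comb arc of block $j$. It then enters $u_j$ from $o_{j-1}$. Up to that point it has used no priced arc of block $j$, so it has not visited $c_j$. Tracing backwards from $o_{j-1}$ shows that it has used the whole spout of block $j-1$.

It follows that for $j<J$ each spout arc of block $j$ carries at least $z_{j+1}$. The same holds for $j=J$, since $z_{J+1}$ is the flow through $o_J$ and $\beta_J=1$. Therefore
$$\rho_j\ge\frac{d-z_j}{p_j}+fd+\beta_jz_{j+1}\qquad(0\le j\le J). \tag{8}$$

If $Y_j\le a$, Lemma 5 gives $\rho_j\le\sigma$. Substitute $\sigma=\kappa(d-\theta)$ in (7), and $\sigma=fd+\tau$ in (8). □

**Lemma 7**

*(i) If a feasible design has $Y_l\le a$ for all $l<j$, then $Y_j\ge a$.*

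*(ii) A nonnegative integer vector on the cover arcs extends to a feasible design with $Y_0=\dots=Y_L=a$ if and only if its support is a vertex cover of $\Gamma$.*

**Proof**
(i) By Lemma 5 we may assume $\sigma=C$, so $f\ge1$ by (4). Lemma 6 and the monotonicity of the $\varphi_l$ give $z_j\le\zeta_j$. By (6), this is less than $d$ if $j>J$. So for every $j$ the rider uses the trunk arcs of block $j$, and Lemma 5 applies.

(ii) Suppose all $Y_j$ equal $a$. By Lemma 6,
$$z_{J+1}-\theta\le\varepsilon,\qquad z_{j+1}-\theta\le(1+\kappa)(z_j-\theta)\quad(J<j\le L).$$
If an outlet $o_j$ with $j>J$ carried no flow, then $z_{j+1}=z_j$, and one of these $h$ factors could be omitted. This would give
$$d=z_{L+1}\le\theta+\varepsilon(1+\kappa)^{h-1}<d .$$
So every such outlet is used, and each edge of $\Gamma$ has an end whose cover arc is bought.

Conversely, let the support be a cover. In block $j$, put one batch on every priced arc, and $a-1-f-\beta_j$ further batches on a spout arc. This number is nonnegative by (4), and $Y_j=a$. Put sufficiently many batches on the connectors.

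In each block, divide $d-\zeta_j$ units of the rider equally among the comb arcs, each part going from $b_j$ over one arc to $u_j$. For $j\le J$, send $d$ units along the trunk and $\zeta_{j+1}$ along the spout. For $j>J$, send $d-\zeta_j$ along the trunk and $\min\{\zeta_{j+1},d\}-\zeta_j$ along the spout.

By Lemma 4 and (6), these amounts are nonnegative. They conserve flow and deliver $d$ units to the outlets. By the definition of $\varphi_j$, they give $\rho_j\le\sigma$. By (5), less than one unit in total reaches $o_{J+1},\dots,o_{J+m}$, so the bought cover arcs can carry it to $t$.

The carrier has $1+f+\beta_j$ parallel routes from $c_{j+1}$ to $c_j$: the whole comb, and each trunk or spout arc by itself. The rider's flow is the same on all priced arcs of a route, and its sum over the routes is $\rho_j\le\sigma\le C$. So no route is overloaded, and their unused capacities add up to $aC-\rho_j\ge d^*$. The carrier can therefore cross every block. □

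### 5.3 Costs and formulations

**Proof of Theorem 5**
In block $j$, let each comb arc cost $M_j$, and each trunk or spout arc $p_jM_j$. The block then costs $M_jp_jY_j$, and $p_jY_j$ is an integer. Put
$$M_j=\begin{cases}\nu+1&\sigma<C\\ \nu+1+a\sum_{l>j}p_lM_l&\sigma=C,\end{cases}\qquad K=a\sum_{j=0}^Lp_jM_j .$$
These numbers have polynomially many bits, and are polynomially bounded when $\sigma<C$.

Suppose a feasible design has $Y_j>a$ for some $j$, and take the first such $j$. By Lemma 7(i), the earlier blocks have $Y_l=a$. Block $j$ costs at least $ap_jM_j+M_j$. If $\sigma<C$, the later blocks have $Y_l\ge a$ by Lemma 5. If $\sigma=C$, the extra $M_j$ exceeds any saving on the later blocks by at least $\nu+1$. In both cases the design costs more than $K+\nu$.

Every other feasible design has $Y_0=\dots=Y_L=a$, by Lemma 7(i). By Lemma 7(ii), the optimal cost is $K$ plus the minimum size of a vertex cover of $\Gamma$. This proves the hardness assertions.

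For the formulations, Lemma 7(i) shows that $Y_0\ge a$ is valid for the convex hull, that $Y_1\ge a$ is valid on the face $Y_0=a$, and so on. Adding the equations $Y_j=a$ to an exact formulation thus gives the convex hull of the feasible designs satisfying them. By Lemma 7(ii), its projection on the cover arcs is the set of vectors that dominate a point of the vertex cover polytope.

Supersets of covers are covers, so adding upper bounds of 1 on the cover arcs gives the vertex cover polytope itself. Complementing the coordinates gives the stable set polytope of $\Gamma$.

Fiorini et al. [6] proved that there are graphs on $\nu$ vertices for which every linear system projecting onto the stable set polytope has $2^{\Omega(\sqrt\nu)}$ inequalities. Isolated vertices may be discarded. Our network has $n=O(\nu^2)$ nodes, and we have added only $O(\nu^2)$ constraints. The bound follows. □

**Example 1**

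Let $C=2$, $d^*=3$ and $d=2$. Then $a=2$, $\sigma=\tau=\beta=1$, $f=\theta=0$, and $p_j=2$ for $j\ge1$. Each of these blocks has two comb arcs and one spout arc.

If $2-z$ units of the rider cross the comb, each comb arc has room for $1+z/2$ units of the carrier. The other $2-z/2$ units of the carrier take the spout arc, and leave room there for $z/2$ units of the rider. The first part of the chain thus produces the amounts $1,\frac12,\dots,2^{-J}$. In the second part, each outlet multiplies the amount withdrawn by at most $\frac32$, until it reaches 2.

**Remark 2** In every optimal solution of these instances, the rider uses $\Omega(n)$ paths, and outlet $o_{J+1}$ carries a positive amount at most $\kappa\varepsilon=2^{-\Omega(n)}$. So for the demands of Theorem 1(b), no bounded denominator can replace the 2 of Theorem 2.

## 6 Related Problems

Commodities with a common source and a common sink behave as one. Theorem 5 therefore extends to more commodities.

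**Corollary 1** *Fix positive integers $C$ and $d_1\ge\dots\ge d_k$, with $k\ge2$ and total demand $D>2C$. Suppose that $C$ does not divide all the demands, and write $d_1=\mu C+r$ as before. The directed problem is strongly NP-hard if $d_1<C$. It is NP-hard if $r+\mu(D-d_1)>C$.*

**Proof**
We divide the commodities into a carrier group and a rider group satisfying (3).

If $d_1<C$, add commodities to the carrier until their total first exceeds $C$. This total is less than $2C$, so $a=2$, $\sigma<C$ and $d=D-d^*>\sigma$.

Now let $r+\mu(D-d_1)>C$, so that $\mu\ge1$. If $r>0$ or $D-d_1<C$, let commodity 1 be the carrier. Otherwise, if $C$ does not divide $D-d_1$, let commodity 1 be the rider. Then $a\ge2$ and $\sigma<C\le d$.

In the remaining case $C$ divides both $d_1$ and $D$, and $D\ge3C$. Let the carrier consist of commodity 1 and one commodity whose demand is not a multiple of $C$. Then $\sigma<C$, $a\ge2$ and $d\ge\sigma$, and $d\ge\sigma+C$ if $a=2$. So (3) holds. □

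The undirected problem is not covered by Theorem 1, and we have not used the characterization stated for it in [12]. That characterization fails on the following instance.

**Example 2**

Take the undirected cycle $s_1,v,s_2,u,t_1,v',t_2,u'$ with chords $vv'$ and $uu'$. Let all costs be 1, $C=2$ and $d_1=d_2=3$. Every cut has at least two edges, and those with exactly two isolate one terminal. By Hu's cut condition [7], one batch on each edge is feasible, at cost 10.

Both terminal distances are 3. A tree through three terminals needs 4 edges, and a tree through all four needs 5. The independent, shared and star solutions of [12] therefore cost at least $12$, $6+5=11$ and $3+4+4=11$, respectively.

The table collects the results for directed graphs with splittable flows and no flow costs. The demands and $C$ are fixed except in the last row.

| Commodities | Demands | Complexity |
|---|---|---|
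| Any fixed number | $D\le C$ | Polynomial [4] |
| Any number | All multiples of $C$ | Shortest paths |
| Two | $r+\mu d_2\le C$, which includes $D\le2C$ | Polynomial (Theorem 1) |
| Two | All other demands | NP-hard (Theorem 1) |
| Three or more | Each below $C$, and $D>2C$ | Strongly NP-hard (Corollary 1) |
| Three or more | $C<D\le2C$ | Not settled here |
| Two | $d_1=d_2=C-1$, with $C$ in the input | Strongly NP-hard (Remark 1) |

## 7 Conclusions

We have classified the directed two commodity problem, with splittable flows and no flow costs, for every fixed batch size and pair of integer demands. Apart from demands made of whole batches, the inequality $r+\mu d_2\le C$ decides the matter. When it holds, flows can be taken half-integral, minimal designs have node orders with small cuts, and one shortest path problem gives both an algorithm and an exact formulation. When it fails, constant demands are enough to encode vertex cover.

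Three questions remain. The exponent $O(D^2)$ is too large for computation and may be reducible. The reduction gives no constant factor hardness of approximation, so the hard cases may have approximation schemes. Finally, for three or more commodities, we do not know whether all demands left out by Corollary 1 are easy.
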